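# Near-Optimal Lossy Compilation of Graphical Models into Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The AND/OR multi-valued decision diagram (AOMDD) of a probabilistic model is small only when the model has exact structure. Merging nodes that are nearly equal makes the diagram smaller, but the errors accumulate from level to level. We give a reduction rule that avoids this accumulation. Let $\mathrm{OPT}_K$ be the least Kullback–Leibler divergence from a model on $n$ variables to a model with $K$ hidden states along a given chain or tree. For fixed $K$ and $\varepsilon$, we construct a diagram of size polynomial in $n$ and $1/\delta$ whose divergence is at most $(1+\varepsilon)\mathrm{OPT}_K+\delta$. Along a topological ordering, the construction takes randomized polynomial time for *every* belief network, whatever its treewidth. Along a tree, it takes polynomial time if the input is an AOMDD, and polynomial time with an NP oracle for an arbitrary graphical model. No mixing, positivity or realizability is assumed. The rule is randomized, and only a small fraction of the information it discards could have been used by any fixed $K$-state model. We also show that the exponent of the polynomial must grow linearly with $K$.

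## 1. Introduction

This paper shows how to compile a probabilistic graphical model into a decision diagram of polynomial size that is almost as accurate as the best model with few hidden states. It starts from two matters left open by Mateescu, Dechter, and Marinescu (2008): (1) the role of hidden variables, and (2) the merging of nodes whose weights are only approximately equal.

### 1.1 Semantic Treewidth and Hidden Variables

Mateescu et al. introduced the AOMDD and asked why it is often far smaller than the treewidth bound predicts. Their answer was the *semantic treewidth*, the least treewidth of an equivalent model. They also saw that this answer is incomplete. Parity has a small diagram and a large semantic treewidth, and it acquires small treewidth once hidden variables are added. They proposed the relation between hidden variables and small diagrams as a subject for further study.

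A second gap is that equivalence is fragile. An arbitrarily small perturbation can make both the semantic treewidth and the exact diagram as large as possible. One would like a compiler that finds a small, accurate diagram whenever the input is *close* to a simple model, even if that model is unknown and has hidden variables.

### 1.2 Lossy Reduction

To cope with finite precision, Mateescu et al. treat weights as equal when they differ by at most a tolerance. Larger tolerances are a standard tool in approximate inference with decision diagrams (St-Aubin, Hoey, & Boutilier, 2000; Gogate & Domingos, 2011).

Such a rule sees the cost of one merge. It does not see how long a distinction between two nodes must be carried if the merge is refused. Example 1 below shows that, for every tolerance, either the diagram has superpolynomial size or its error exceeds that of a width-two diagram by a factor almost linear in $n$.

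### 1.3 Near-Optimal Approximate Compilation

Let $P$ be a distribution on $n$ variables with at most $k$ values each. Let $\mathrm{OPT}_K$ be its least divergence to a model with $K$ hidden states (Definition 2). We construct a diagram $Q$ of width at most $W$, where

$$
\mathbb E\,D(P\|Q)\le(1+\varepsilon)\,\mathrm{OPT}_K+\delta,
\qquad
W=(nK/\delta)^{O(K/\varepsilon)}\log k. \tag{1}
$$

The expectation is over the random choices of the compiler. The bound is informative both when $\mathrm{OPT}_K$ is close to zero and when it grows linearly with $n$. Our contributions are these:

1. We give a procedure that compresses one variable. For every fixed $K$-dimensional family of predictors, the increase in prediction loss is at most an $\varepsilon$ fraction of the information discarded, plus a small additive term (Theorem 1). The procedure does not know the family.

2. We obtain (1) along a tree. The running time is polynomial when $P$ is given by an AOMDD along that tree, and polynomial with an NP oracle for any graphical model (Theorem 2 and Corollary 1). The output is an AOMDD whose hidden variables are functions of the original variables.

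3. We obtain (1) for every belief network, along any topological ordering, in polynomial time and without an oracle (Theorem 3). The output is an ordinary AOMDD with no hidden variables.

4. We show that width $n^{\Omega(K)}$ is necessary along an ordering, even when $\mathrm{OPT}_K=0$ and $\delta$ is constant (Theorem 4).

Section 2 fixes the definitions, and Section 3 describes the diagrams that we produce. Section 4 presents the reduction rule. Sections 5 and 6 give the two compilers, and Section 7 gives the lower bound. Earlier work is discussed in Section 8, and Section 9 concludes. The proofs are collected in the Appendix.

## 2. Preliminaries

**Notations** The variables $\mathbf X=\{X_1,\dots,X_n\}$ have at most $k$ values each, where $n,k\ge2$. All random variables have finite range, logarithms are natural, and $0<\varepsilon,\delta\le1$. We write $H$ for entropy, $I$ for mutual information, and
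$$D(P\|Q)=\sum_xP(x)\ln\frac{P(x)}{Q(x)}.$$
A *channel* $\Lambda(j\mid a)$ is a conditional distribution. A channel is always applied with fresh randomness.

### 2.1 Weighted AOMDDs Review

A graphical model is a list of nonnegative rational tables. It represents the distribution proportional to their product, which we assume is not identically zero. A *pseudo tree* $\mathcal T$ is a rooted tree on the variables such that the scope of each table lies on a path from the root. The *context* of $X$ consists of the ancestors of $X$ that share a table with $X$ or with a descendant of $X$. The semantic treewidth along $\mathcal T$ is the least possible size of the largest context, among all equivalent models that accept $\mathcal T$.

An AOMDD along $\mathcal T$ is made of *meta-nodes*. A meta-node of $X$ has one weighted AND node for each value of $X$. Each AND node of nonzero weight points to one meta-node for each child of $X$. An assignment selects a subtree of the diagram, and its value is the product of the weights in that subtree.

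The *width* is the largest number of meta-nodes of one variable, with redundant meta-nodes retained. If $\mathcal T$ is a chain, we speak of an AOMDD *along an ordering*.

### 2.2 Variable Trees and Hidden Width

DEFINITION **1 (variable tree)** *A variable tree $\mathcal B$ is a rooted binary tree whose leaves are the variables. The set of variables below a node $t$ is $\mathbf X_t$.*

These are the vtrees of Pipatsrisawat and Darwiche (2008). We use two special kinds.

- The *linear tree* of the ordering $X_1,\dots,X_n$ has an extra one-valued leaf $X_0$. Its internal nodes $t=1,\dots,n$ have $\mathbf X_t=\{X_0,\dots,X_t\}$.
- The tree $\mathcal B(\mathcal T)$ of a pseudo tree is built recursively. At each variable $X$, join the trees of its children one at a time, and then join the leaf $X$.

DEFINITION **2 (hidden width)** *For a distribution $G$ and an internal node $t$, write $G$ as a matrix whose rows are the assignments to $\mathbf X_t$ and whose columns are the assignments to the other variables. The hidden width of $G$ along $\mathcal B$ is the largest rank of these matrices. We define*
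$$\mathrm{OPT}_K=\inf\{D(P\|G): G \text{ has hidden width at most } K \text{ along }\mathcal B\}.$$

Defining the width by rank makes the class of competitors large. It contains the usual models with hidden variables, as well as small diagrams.

**Proposition 1** *(a) Suppose that for each internal node $t$ there is a random variable with at most $K$ values, given which $\mathbf X_t$ is independent of the other variables under $G$. Then $G$ has hidden width at most $K$.*

*(b) Along $\mathcal B(\mathcal T)$, a distribution of semantic treewidth $w$ has hidden width at most $k^{w+1}$, and an AOMDD of width $s$ has hidden width at most $ks$. An AOMDD of width $s$ along an ordering has hidden width at most $s$ along the linear tree.*

Part (a) covers hidden Markov models and latent tree models with $K$ states, with different tables allowed at different nodes.

### 2.3 Merging by Tolerance

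**Example 1** *Take $p+m$ independent pairs of uniform bits, where the two bits of a pair agree with probability $\frac12+b$. Let $\iota$ be the mutual information within a pair. Order the $n=2(p+m)$ variables as*
$$U_1,\dots,U_p,\ \ Y_1,Y_1',\dots,Y_m,Y_m',\ \ U_1',\dots,U_p',$$
*where each primed variable is paired with its unprimed counterpart. A width-two diagram that ignores the pairs $(U_i,U_i')$ has divergence $p\iota$.*

*In the exact normalized diagram, two meta-nodes of the same variable differ either in their children or by $2b$ in their weights. A tolerance below $2b$ therefore merges nothing and leaves width at least $2^p$. A tolerance of $2b$ or more collapses every level. This gives a product distribution, whose divergence is at least $(p+m)\iota$. For $p=\lceil\log^2n\rceil$, the choice is between superpolynomial width and an error ratio of $\Omega(n/\log^2n)$.*

A good rule must give up the long dependencies in this example and keep most of the short ones, although all have the same strength.

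## 3. AOMDDs with Summary Variables

We process the internal nodes of $\mathcal B$ in a fixed order, children before parents. Each node replaces two variables by one.

DEFINITION **3 (summary scheme)** *A summary scheme assigns a variable $S_t$ to each node. At a leaf, $S_t$ is the original variable, and at the root it is constant. At an internal node with children $l$ and $r$, let $A_t=(S_l,S_r)$. If this node is not the root, $S_t$ is obtained from $A_t$ through a channel $\Lambda_t$.*

*The frontier is initially the tuple of leaves. Processing $t$ replaces $S_l$ and $S_r$ by $S_t$. Let $V_t$ be the rest of the frontier at that moment. The loss at $t$ is*
$$L_t=I(A_t;V_t\mid S_t)=H(V_t\mid S_t)-H(V_t\mid A_t).$$

DEFINITION **4 (summary diagram)** *A summary diagram is a scheme whose channels are surjective functions $f_t$, with $f_t$ constant at the root. It also has weights $q_t(a)$ that sum to one on each set $f_t^{-1}(j)$. It represents*
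$$Q(x)=\prod_tq_t(a_t(x)),$$
*where $a_t(x)$ is the value of $A_t$ computed from $x$. Its width is the largest domain of an internal summary.*

A summary diagram is an AOMDD whose pseudo tree is $\mathcal B$, with the hidden variable $A_t$ at each internal node. There is one meta-node for each value $j$ of $S_t$. It gives weight $q_t(a)$ to each $a=(j_l,j_r)\in f_t^{-1}(j)$, and that AND node points to the meta-nodes $j_l$ and $j_r$. At a leaf, the meta-node $j$ permits only the value $j$.

Each $x$ has exactly one extension to the hidden variables. Hence $Q$ is a distribution, and both belief updating and the most probable explanation take time linear in the size of the diagram.

On a linear tree the hidden variables are unnecessary. The values of $S_{t-1}$ serve as the meta-nodes of $X_t$, and the arc for $x_t$ leads from $j$ to $f_t(j,x_t)$ with weight $q_t(j,x_t)$. This is an ordinary AOMDD along the ordering.

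**Example 2** *The parity construction of Mateescu et al. (2008, Figure 24) has this form. Each summary is the exclusive or of the two variables below it.*

It suffices to find a scheme with small total loss, because the randomness in its channels can be removed at no cost.

**Proposition 2** *Given a summary scheme and samples from $P$, one can construct a summary diagram $Q$, with domains no larger than those of the scheme, such that*
$$\mathbb E\,D(P\|Q)\le\sum_tL_t+\delta .$$
*The time is polynomial in the size of the scheme and in $1/\delta$.*

## 4. Summarizing One Variable

In this section $A$ is a variable with $N\ge2$ values, and $V$ is a variable to be predicted from it. We want to replace $A$ by a summary $J$ with few values.

### 4.1 Information That a Small Model Can Use

DEFINITION **5 ($K$-class)** *A $K$-class $\mathcal G$ is a nonempty compact convex set of distributions on the range of $V$, of dimension at most $K-1$. For a random variable $J$, let*
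$$C(V\mid J)=\min_{g_j\in\mathcal G}\ \mathbb E[-\ln g_J(V)],$$
*where one predictor $g_j$ is chosen for each value of $J$.*

Replacing $A$ by $J$ costs an unrestricted predictor $I(A;V\mid J)$. It costs a predictor from $\mathcal G$ the amount $C(V\mid J)-C(V\mid A)$. We will make the second cost a small fraction of the first, without knowing $\mathcal G$.

We need one known fact about $K$-classes, which is the regret bound for universal portfolios (Cover, 1991; Blum & Kalai, 1999). For a sequence $y=(v_1,\dots,v_m)$, write $g(y)=\prod_ig(v_i)$. Let $dg$ be the uniform probability measure on $\mathcal G$ within its affine hull, and define
$$
c=\int g\,dg,\qquad \hat g_y=\frac{\int g(y)\,g\,dg}{\int g(y)\,dg}.
$$
We set $\hat g_y=c$ if the denominator is zero. Both the centroid $c$ and $\hat g_y$ belong to $\mathcal G$.

**Proposition 3** *Let $g\in\mathcal G$.*

*(a) We have $g\le2^Kc$ pointwise.*

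*(b) If $M\ge2$, $m\le M$ and $g(v_1,\dots,v_m)>0$, then*
$$\sum_{i=1}^m\ln\frac{g(v_i)}{\hat g_{(v_1,\dots,v_{i-1})}(v_i)}\le K\ln(M+1).$$

### 4.2 Procedure SUMMARIZE

Let $\pi$ be the distribution of $A$, and let $\mu_a$ be the distribution of $V$ given $A=a$. For a sequence $y$, put
$$\bar\mu(y)=\sum_a\pi(a)\mu_a(y).$$

The idea is to describe $a$ by a sequence of independent draws from $\mu_a$. Such a sequence is *safe* for $a$ as long as the likelihood ratio $\mu_a/\bar\mu$ has not exceeded a threshold. We choose the summary among the safe sequences, with probability proportional to $\mu_a(y)$.

Suppose that sequences stay safe for $Z$ steps on average, and that the threshold is about $e^R$. By Proposition 3, a $K$-class then loses about $(K\ln M)/Z$. An unrestricted predictor loses about $R/Z$, because $Z$ draws reveal $R$ nats about $a$. The ratio of the two losses does not depend on $Z$. The threshold also allows us to replace the set of all sequences by a short random list.

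The procedure needs only approximate posteriors.

DEFINITION **6 (estimator)** *A $\gamma$-estimator for $(A,V)$ is a randomized procedure, with finitely many possible outcomes, that maps $v$ to a distribution $\tilde p(\cdot\mid v)$ such that*
$$\mathbb E\,\big\|\tilde p(\cdot\mid V)-\Pr(A=\cdot\mid V)\big\|_1\le\gamma.$$

The parameters of the procedure are
$$
M=\lceil(100K/\delta)^2\rceil,\qquad r=K\ln(M+1),\qquad R=1+64r/\varepsilon,
$$
$$
\Theta=\lceil2Me^R\rceil,\qquad W=\lceil16M\Theta\ln(2M^2N^2)\rceil,\qquad \gamma=\Big(\frac{\delta}{100KN}\Big)^2 .
$$

---

**Procedure** `Summarize`$((A,V),K,\varepsilon,\delta)$

**input:** a sampler for $V$ and a $\gamma$-estimator $\tilde p$.
**output:** a channel $\Lambda$ from $A$ to $\{1,\dots,W\}$.

1. Whenever a value $v$ is drawn, run the estimator once and store with it $p'(a\mid v)=(1-\gamma)\tilde p(a\mid v)+\gamma/N$. Let $A'$ denote a draw from $p'(\cdot\mid V)$.
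2. Let $\hat\pi(a)$ be the average of $p'(a\mid v)$ over $\lceil32(MN/\gamma)^2\ln(2N/\gamma)\rceil$ draws.
3. For $j=1,\dots,W$, draw $m$ uniformly from $\{0,\dots,M-1\}$ and draw a value $a$ of $A'$. Let $y_j$ consist of $m$ independent draws of $V$ given $A'=a$, obtained by rejection.
4. For $y=(v_1,\dots,v_m)$, define
$$\ell_a(y)=\prod_{i=1}^m\frac{p'(a\mid v_i)}{\hat\pi(a)},\qquad\rho_a(y)=\frac{\ell_a(y)}{\sum_b\hat\pi(b)\ell_b(y)}.$$
5. Call $y$ *safe for $a$* if $\rho_a(y')\le\Theta$ for every prefix $y'$ of $y$, including $y$ itself. Put $w_j(a)=\rho_a(y_j)$ if $y_j$ is safe for $a$, and $w_j(a)=0$ otherwise.
6. Return $\Lambda(j\mid a)=w_j(a)/\sum_iw_i(a)$. If the sum is zero, send $a$ to $1$.

---

We first analyze the last two lines on their own.

**Proposition 4** *Suppose that $\pi(a)>0$ for all $a$, and that $\rho_a(y)$ is within a factor of two of $\mu_a(y)/\bar\mu(y)$ for all sequences of length less than $M$ with $\bar\mu(y)>0$. Let $y_1,\dots,y_W$ be independent draws from the distribution $\bar\mu(y)/M$ on these sequences. Let $J$ be the output of the channel in lines 5 and 6. Then every $K$-class with $C(V\mid A)<\infty$ satisfies*
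$$\mathbb E\,[C(V\mid J)-C(V\mid A)]\le\varepsilon\,\mathbb E\,I(A;V\mid J)+34r/M.$$

Here and below, $C$ and $I$ are computed for a fixed channel, and the expectation is over the choice of that channel.

THEOREM **1 (reduction rule)** *Procedure* `Summarize` *returns a channel with at most $W_0\ln N$ outputs, where $W_0=(2K/\delta)^{O(K/\varepsilon)}$. Its expected number of steps, samples and estimator calls is polynomial in $W_0$ and $N$. For every $K$-class with $C(V\mid A)<\infty$,*
$$\mathbb E\,[C(V\mid J)-C(V\mid A)]\le\varepsilon\,\mathbb E\,I(A;V\mid J)+\delta. \tag{2}$$

The output of an estimator can be rounded to $O(\log(N/\gamma))$ bits per entry, at the price of a constant factor in its accuracy. The entries of $\Lambda$ are then rational numbers of polynomial length, and this length does not grow when the procedure is used repeatedly.

## 5. Using Summaries to Compile along a Tree

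The first compiler applies the reduction rule once at each node.

---

**Algorithm 1:** LOSSY-COMPILE

**input:** a distribution $P$, a variable tree $\mathcal B$, and $K,\varepsilon,\delta$.
**output:** a summary diagram $Q$.

1. For each internal node $t$ other than the root, children first, let $\Lambda_t$ be the output of `Summarize`$((A_t,V_t),K,\varepsilon/3,\delta/(8n))$.
2. Return the diagram of Proposition 2, computed with accuracy $\delta/4$.

---

To analyze the algorithm, we carry a competitor $G$ along with the frontier and follow the divergence between the two. By (2), discarding an amount $L_t$ of information lowers this divergence by nearly $L_t$, since the competitor could not have used most of that information. The divergence starts at $D(P\|G)$ and never becomes negative. The total loss is therefore at most slightly more than $D(P\|G)$, however many nodes there are.

THEOREM **2 (compilation along a tree)** *Suppose that $P$ can be sampled in expected polynomial time. Suppose also that each pair $(A_t,V_t)$ has a $\gamma$-estimator whose running time is polynomial in the input, in the channels built so far, and in $1/\gamma$. Then Algorithm 1 returns a summary diagram satisfying (1), in expected time polynomial in the input size, $k$ and $W$.*

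**Corollary 1** *The guarantee (1) is attained in expected time polynomial in the input size and $W$ in each of the following cases:*

*(a) $P$ is given by an AOMDD along $\mathcal T$, and $\mathcal B=\mathcal B(\mathcal T)$;*

*(b) $P$ is given by an arbitrary graphical model, $\mathcal B$ is arbitrary, and an NP oracle is available.*

The guarantee can also be made to hold with probability $1-\alpha$, after changing $\varepsilon$ and $\delta$ by constant factors. By Markov's inequality, a run comes within a factor $1+\varepsilon$ of the bound in (1) with probability at least $\varepsilon/2$. We make $O(\varepsilon^{-1}\log(1/\alpha))$ runs and keep the diagram with the highest likelihood on fresh samples. The smoothed weights used in Proposition 2 bound $-\ln Q(x)$ by a polynomial, so Hoeffding's inequality shows that polynomially many samples suffice. The same remark applies in the next section.

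## 6. Compiling Belief Networks without Inference

Now let $P$ be a belief network with topological ordering $X_1,\dots,X_n$, and let $\mathcal B$ be the linear tree. We will use only the fact that $P(x_t\mid x_1,\dots,x_{t-1})$ can be computed.

Algorithm 1 would need the posterior of the current summary given all the later variables, which is an inference problem in a network of arbitrary treewidth. Likelihood weighting solves this problem unless the later variables are far more probable under their true past than under a random past. We show that the future can be cut off just before this happens. Each such event is expensive for every competitor, so the competitor can afford to restart there.

### 6.1 Flags and Truncated Futures

Set
$$
\theta=\frac{\delta}{16n},\qquad\kappa=\ln\frac{2^K}{\theta},\qquad\eta=\frac{\delta}{32\kappa n^3},\qquad
\beta_0=\frac{2^Ke^{1+3\kappa/\varepsilon}}{\eta^{3}},\qquad\beta=\frac{2\beta_0}{\eta}.
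$$
Draw a *pool* of $N_0=\lceil8\beta_0\eta^{-1}\ln(1/\eta)\rceil$ independent samples $x^{(i)}$ from $P$. For an assignment $w$ to a window $(s,t]=\{s+1,\dots,t\}$, put
$$\hat P_s(w)=\frac1{N_0}\sum_iP\big(w\mid x^{(i)}_{\le s}\big).$$
For the empty window this value is $1$.

DEFINITION **7 (flags, truncated future)** *A window $(s,t]$ is exceptional for $x$ if*
$$P(x_{(s,t]}\mid x_{\le s})>\beta\,\hat P_s(x_{(s,t]}).$$
*Scan $t=1,\dots,n$. Position $t$ is flagged if there is an exceptional window $(s,t]$ that contains no earlier flag. The truncated future $V_s^\circ$ is the string $X_{s+1},\dots,X_{\tau-1}$, where $\tau$ is the first flagged position after $s$, or $n+1$ if there is none.*

Given the pool, the flag at $t$ is a function of $x_{\le t}$ that can be computed in time polynomial in the input and $N_0$. The next two propositions show that flags are cheap, and that truncation makes likelihood weighting accurate.

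**Proposition 5** *Let $F$ be the number of flags of $x\sim P$. For every $G$ of hidden width at most $K$,*
$$\kappa\,\mathbb E F\le\frac\varepsilon3D(P\|G)+\frac\delta8,$$
*where the expectation is over $x$ and the pool.*

**Proposition 6** *For every pool and every choice of the earlier channels, the pair $(A_s,V_s^\circ)$ has a $\gamma$-estimator whose expected running time is polynomial in the input, the earlier channels, $N_0$, $\beta$ and $1/\gamma$.*

### 6.2 Algorithm LOSSY-COMPILE-BN

---

**Algorithm 2:** LOSSY-COMPILE-BN

**input:** a belief network $P$, a topological ordering, and $K,\varepsilon,\delta$.
**output:** an AOMDD $Q$ along the ordering.

1. Draw the pool.
2. For $s=1,\dots,n-1$, let $\Lambda_s$ be the output of `Summarize`$((A_s,V_s^\circ),K,\varepsilon/3,\delta/(8n))$, using the estimator of Proposition 6.
3. Return the diagram of Proposition 2, computed with accuracy $\delta/4$.

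---

The flags serve only to choose the channels. They do not appear in the output.

THEOREM **3 (compilation of belief networks)** *For every belief network and every topological ordering, Algorithm 2 returns an AOMDD $Q$ along that ordering, of width $W=(nK/\delta)^{O(K/\varepsilon)}\log k$, such that*
$$\mathbb E\,D(P\|Q)\le(1+\varepsilon)\,\mathrm{OPT}_K+\delta .$$
*Its expected running time is polynomial in the size of the network and in $W$. The same holds for any distribution given by an oracle for $P(x_t\mid x_{<t})$, with time polynomial in $k$ and $W$.*

## 7. The Exponent Must Grow with the Number of Hidden States

A diagram has to remember a belief about the hidden state, and such a belief has $\Omega(K)$ coordinates. This forces the exponent in (1) to be linear in $K$, whatever the running time.

THEOREM **4** *Fix $d\ge2$. For infinitely many $n$, there is a distribution $P$ on $n$ ordered variables with at most $d$ values each that satisfies the hypothesis of Proposition 1(a) with $K=3d$, and for which the following holds. Every AOMDD $Q$ along the ordering with $D(P\|Q)<1$ has at least $n^{K/6-o(1)}$ meta-nodes.*

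## 8. Related Work

Earlier work falls into three groups: (1) approximation of compiled models, (2) learning and rounding of low-rank models, and (3) the sources of our techniques.

In the first group, St-Aubin et al. (2000) and Gogate and Domingos (2011) reduce diagrams by merging close values. Suresh, Roark, Riley, and Schogol (2019) find the weights that minimize the divergence for a *given* automaton, whereas the difficulty here is to find the automaton. Boyen and Koller (1998) prevent the accumulation of errors in filtering. Their result assumes a mixing process and concerns the belief state at one time. Leland and Choi (2025) show that approximating an arbitrary unnormalized model by a tractable one is NP-hard, and that determinism can have an exponential cost even under approximation. Our summary diagrams have the same bottom-up determinism as the tree decision diagrams of Capelli, Choi, Mengel, Muñoz, and Van den Broeck (2026).

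In the second group, the closest results are those of Kakade, Krishnamurthy, Mahajan, and Zhang (2023) and of Liu and Moitra (2024). The latter learn any distribution of rank $K$ from conditional samples, in total variation distance and in time polynomial in $K$. They assume that the target itself has low rank, and their output is a sampler. Theorem 3 allows any target and returns a decision diagram, at a cost in $K$ that Theorem 4 shows to be necessary for this output. Independent samples alone are unlikely to suffice, since small probabilistic automata can encode noisy parity (Kearns et al., 1994). Abe and Warmuth (1992) prove hardness of fitting an automaton with a prescribed number of states.

For Euclidean error, tensor-train rounding loses a factor $\sqrt{n-1}$ at the prescribed rank (Oseledets, 2011). Mahankali, Woodruff, and Zhang (2022) obtain a factor $1+\varepsilon$ by allowing a larger rank. Cedillo Vayson de Pradenne and Cotler (2026) give agnostic learners for tensor network states with additive error in fidelity. These methods output signed or complex networks and do not bound the Kullback–Leibler divergence. We know of no earlier polynomial-time construction of a polynomial-size tractable model whose divergence is within a constant factor of $\mathrm{OPT}_K$, up to an arbitrarily small additive term, even for $K=2$.

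In the third group, several ideas are borrowed.

- Proposition 3 is due to Cover (1991), and we follow the volume proof of Blum and Kalai (1999).
- Turning a regret bound into a risk bound by using a sample of random length is a standard device (Yang & Barron, 1999).
- Lines 5 and 6 of `Summarize` are a truncated likelihood encoder (Song, Cuff, & Poor, 2016).
- The quantity $C(V\mid J)$ is a predictive entropy in the sense of Xu et al. (2020). Choosing a summary is an information bottleneck problem (Tishby, Pereira, & Bialek, 1999).
- The identity behind Proposition 2 is in the spirit of Chow and Liu (1968).
- The charging argument is modeled on caching with extra memory (Sleator & Tarjan, 1985; Young, 2002) and on Frequent Directions (Liberty, 2013).

The new ingredients are the stopped channel that gives (2), its use against a competitor carried along the frontier, and the truncation of Section 6.

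## 9. Conclusion

We have shown that a decision diagram of polynomial size can match every model with a fixed number of hidden states, up to a factor $1+\varepsilon$ and a small additive term in divergence. Such a diagram can be found without finding the hidden-variable model. The results are: (1) a reduction rule that discards mostly information that a small competitor cannot use; (2) a compiler along trees; (3) a polynomial-time compiler for all belief networks along topological orderings; and (4) a lower bound on the exponent.

The results have limits. The tree or ordering is part of the input. The constants are large, and we make no claim about practical performance. We do not know whether $1/\varepsilon$ must appear in the exponent. Finally, Theorem 4 relies on stochastic hidden variables. When the competitor is itself a diagram of width $K$, a polynomial or quasi-polynomial dependence on $K$ may be possible, and we leave this open.

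## Appendix

We use the following Chernoff bounds. If $\Sigma$ is a sum of independent variables in $[0,b]$ and has mean $m$, then
$$\Pr(\Sigma\le m/2)\le e^{-m/(8b)},\qquad\Pr(\Sigma\ge2m)\le e^{-m/(3b)}.$$

### Proof of Proposition 1

(a) Conditioning on the $K$-valued variable writes the matrix as a sum of $K$ matrices of rank at most one.

(b) In $\mathcal B(\mathcal T)$, the set $\mathbf X_t$ is either the subtree of a variable $X$ or a union of subtrees of children of $X$. In an equivalent model with contexts of size at most $w$, the neighbors of $\mathbf X_t$ lie in $\{X\}\cup context(X)$. Apply (a) to the tuple of these neighbors.

For an AOMDD, apply (a) to the meta-node of $X$ selected by the assignment in the first case, and to the selected AND node of $X$ in the second. Along an ordering, use the selected meta-node of $X_{t+1}$. □

### Proof of Proposition 2

The total correlation of a tuple is the sum of the entropies of its entries minus its joint entropy. Processing a non-root node $t$ lowers the total correlation of the frontier by
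$$I(S_l;S_r)+H(V_t\mid S_t)-H(V_t\mid A_t)=I(S_l;S_r)+L_t.$$
The last frontier consists of the two children of the root, and its total correlation is their mutual information. With $L_t=0$ at the root, we get
$$
\sum_tL_t=\sum_iH(X_i)-H(\mathbf X)-\sum_tI(S_l;S_r), \tag{3}
$$
where $t$ ranges over the internal nodes and $l,r$ are its children.

Draw $f_t(a)$ from $\Lambda_t(\cdot\mid a)$, independently for all $t$ and $a$. An assignment consults each table once. Averaged over the tables, the summaries therefore have the same joint distribution as in the scheme.

Let $f^l$ and $f^r$ be the tables in the subtrees of $l$ and $r$. Then $f^l$ is independent of $(S_r,f^r)$, and $f^r$ is independent of $(S_l,f^l)$. By the chain rule,
$$
I(S_l;S_r\mid f^l,f^r)=I(S_l,f^l;\,S_r,f^r)\ge I(S_l;S_r). \tag{4}
$$

Now fix the tables. Going up the tree, delete the summary values outside the image of $f_t$. Suppose first that $q_t(a)=\Pr(A_t=a\mid S_t=f_t(a))$. Then
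$$
\mathbb E_P[-\ln Q]=\sum_t\big(H(A_t)-H(S_t)\big)=\sum_iH(X_i)-\sum_tI(S_l;S_r),
$$
where all quantities refer to the fixed tables. By (3) and (4), the average of $D(P\|Q)$ over the tables is at most $\sum_tL_t$.

It remains to estimate the weights. Let $p$ be the distribution of $A_t$, on $N$ values, and let $n_a$ be the count of $a$ in $m$ samples. Put $\hat p(a)=(n_a+1)/(m+N)$. Since $\mathbb E[1/(n_a+1)]\le1/((m+1)p(a))$, Jensen's inequality gives
$$\mathbb E\,D(p\|\hat p)\le\ln\frac{m+N}{m+1}\le\frac N{m+1}.$$
Let $q_t$ be $\hat p$ conditioned on the value of $f_t$. By the chain rule, this adds at most $D(p\|\hat p)$ to $D(P\|Q)$. Taking $m\ge nN/\delta$ for the largest $N$ completes the proof. □

### Proof of Proposition 3

For $0<\alpha<1$, the set $(1-\alpha)g+\alpha\mathcal G$ is contained in $\mathcal G$ and has measure at least $\alpha^{K-1}$. Each of its members is at least $(1-\alpha)g$ pointwise. Hence, for $y$ of length $m$,
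$$\int g'(y)\,dg'\ge\alpha^{K-1}(1-\alpha)^m\,g(y).$$
Taking $m=1$ and $\alpha=1/2$ gives (a).

For (b), the product of the values $\hat g_{(v_1,\dots,v_{i-1})}(v_i)$ telescopes to $\int g'(y)\,dg'$. Take $\alpha=1/(M+1)$, so that $(1-\alpha)^m\ge1/e$. The sum is then at most $(K-1)\ln(M+1)+1\le K\ln(M+1)$. □

### Proof of Proposition 4

All sums over $y$ range over sequences of length less than $M$ with $\bar\mu(y)>0$.

*The ideal channel.* Let $\sigma_a(y)$ be $1$ if $y$ is safe for $a$, and $0$ otherwise. Define
$$
Z_a=\sum_y\mu_a(y)\sigma_a(y),\qquad
\Lambda^*(y\mid a)=\frac{\mu_a(y)\sigma_a(y)}{Z_a},\qquad
\lambda=\sum_a\frac{\pi(a)}{Z_a}.
$$
The empty sequence is safe, so $1\le Z_a\le M$.

Let $\Pr_a$ and $\mathbb E_a$ refer to independent draws $v_1,\dots,v_M$ from $\mu_a$, and put $Y_m=(v_1,\dots,v_m)$. Let $T$ be the first $m<M$ for which $Y_m$ is not safe for $a$, or $M$ if there is none. The event $T>m$ is determined by $Y_m$. For every function $h$,
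$$
\sum_y\mu_a(y)\sigma_a(y)h(y)=\mathbb E_a\sum_{m<T}h(Y_m). \tag{5}
$$
In particular, $Z_a=\mathbb E_aT$.

*The loss of the class.* Let $g_a\in\mathcal G$ minimize $\mathbb E_{v\sim\mu_a}[-\ln g(v)]$. For $g\in\mathcal G$, put
$$e_a(g)=\mathbb E_{v\sim\mu_a}\ln\frac{g_a(v)}{g(v)}\ge0.$$
Since $v_{m+1}$ is independent of $Y_m$, Proposition 3(b) gives
$$
\mathbb E_a\sum_{m<T}e_a(\hat g_{Y_m})=\mathbb E_a\sum_{m<T}\ln\frac{g_a(v_{m+1})}{\hat g_{Y_m}(v_{m+1})}\le r.
$$
By (5),
$$
\sum_{a,y}\pi(a)\Lambda^*(y\mid a)\,e_a(\hat g_y)\le r\lambda. \tag{6}
$$

*The information discarded.* Put
$$
\psi(y)=\min_\nu\sum_a\pi(a)\Lambda^*(y\mid a)\,D(\mu_a\|\nu),\qquad L^*=\sum_y\psi(y),
$$
where $\nu$ ranges over all distributions. The minimum is attained by the corresponding weighted average $\nu_y$ of the $\mu_a$. If all the weights vanish, choose $\nu_y$ arbitrarily. The minimum equals the total weight times a mutual information with an $N$-valued variable, so
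$$\psi(y)\le\bar\mu(y)\ln N. \tag{7}$$

Write $\nu(Y_m)=\prod_{i\le m}\nu_{Y_{i-1}}(v_i)$ and $\Delta=\ln(\mu_a(Y_T)/\nu(Y_T))$. Applying (5) as before gives
$$L^*=\sum_a\frac{\pi(a)}{Z_a}\,\mathbb E_a\Delta.$$
The possible values of $Y_T$ form a prefix-free set, so $\mathbb E_ae^{-\Delta}\le1$. Since $\max(-\Delta,0)\le e^{-\Delta}$, the negative part of $\Delta$ has expectation at most $1$.

Let $\mathcal F$ be the event that $\nu(Y_m)\ge M\bar\mu(Y_m)$ for some $m\le M$. The minimal sequences with this property are also prefix-free. Their total $\bar\mu$-mass is therefore at most $1/M$, which means that $\sum_a\pi(a)\Pr_a(\mathcal F)\le1/M$.

If $T<M$, then $\rho_a(Y_T)>\Theta$, and so $\mu_a(Y_T)>Me^R\bar\mu(Y_T)$. If in addition $\mathcal F$ fails, then $\Delta\ge R$. Markov's inequality gives $\Pr_a(T=M)\le Z_a/M$. Using $Z_a\ge1$, we obtain
$$
L^*\ge\sum_a\frac{\pi(a)}{Z_a}\Big(R\Big(1-\frac{Z_a}M-\Pr\nolimits_a(\mathcal F)\Big)-1\Big)\ge(R-1)\lambda-\frac{2R}M.
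$$
Since $R\ge2$,
$$
\lambda\le\frac{L^*}{R-1}+\frac4M. \tag{8}
$$

*The sampled channel.* Let $\xi(y)=\bar\mu(y)/M$. For each $a$, the weights $w_j(a)$ are independent and lie in $[0,\Theta]$. The mean of their sum is within a factor of two of $WZ_a/M$, and is thus at least $W/(2M)$.

Let $\mathcal E$ be the event that, for every $a$, this sum is within a factor of two of its mean. By the Chernoff bounds and the choice of $W$,
$$\Pr(\mathcal E^c)\le2Ne^{-W/(16M\Theta)}\le\frac1{M^2N}.$$
On $\mathcal E$, for all $a$ and $j$,
$$
\frac18\cdot\frac{\Lambda^*(y_j\mid a)}{W\xi(y_j)}\le\Lambda(j\mid a)\le8\cdot\frac{\Lambda^*(y_j\mid a)}{W\xi(y_j)}. \tag{9}
$$

Using the predictor $\hat g_{y_j}$ for the output $j$ shows that
$$C(V\mid J)-C(V\mid A)\le\sum_{a,j}\pi(a)\Lambda(j\mid a)\,e_a(\hat g_{y_j}).$$
The terms are nonnegative, so on $\mathcal E$ we may apply (9) and then (6). Outside $\mathcal E$, the predictor $c$ bounds the difference by $K\ln2\le r$. Hence
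$$
\mathbb E\,[C(V\mid J)-C(V\mid A)]\le8r\lambda+r/M. \tag{10}
$$

On the other hand,
$$I(A;V\mid J)=\sum_j\min_\nu\sum_a\pi(a)\Lambda(j\mid a)\,D(\mu_a\|\nu).$$
On $\mathcal E$, by (9), this is at least one eighth of $W^{-1}\sum_j\psi(y_j)/\xi(y_j)$. That average has mean $L^*$, and by (7) it is at most $M\ln N$. Therefore
$$
L^*\le8\,\mathbb E\,I(A;V\mid J)+\Pr(\mathcal E^c)M\ln N\le8\,\mathbb E\,I(A;V\mid J)+1/M. \tag{11}
$$
Finally, $8r/(R-1)=\varepsilon/8$. Combining (10), (8) and (11) gives
$$
\mathbb E\,[C(V\mid J)-C(V\mid A)]\le\varepsilon\,\mathbb E\,I(A;V\mid J)+\frac{\varepsilon}{8M}+\frac{33r}M.
$$
Since $r\ge1$, the claim follows. □

### Proof of Theorem 1

The bound on $W$ follows from the choice of parameters. In line 3, the expected number of trials for one sequence is at most $\sum_a\Pr(A'=a)\cdot M/\Pr(A'=a)=MN$. This gives the bound on the running time.

Append the independent randomness of the estimator to $V$, and multiply each member of $\mathcal G$ by the distribution of that randomness. This changes neither side of (2). We may thus assume that $p'$ is a function of $v$.

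The pairs $(A,V)$ and $(A',V)$ have the same marginal on $V$, and their total variation distance is at most $2\gamma$. By Proposition 3(a), $c(V)>0$ almost surely, so $C(V\mid A')<\infty$.

*The pair $(A',V)$.* The distribution $\pi'$ of $A'$ satisfies $\pi'(a)\ge\gamma/N$. By Hoeffding's inequality, with probability at least $1-\gamma$ we have $|\hat\pi(a)-\pi'(a)|\le\gamma/(8MN)$ for all $a$. In that case $\hat\pi$ is within a factor $e^{1/(4M)}$ of $\pi'$.

By Bayes' rule, line 4 with $\pi'$ in place of $\hat\pi$ gives the exact likelihood ratio for $(A',V)$. The computed $\rho_a(y)$ is therefore within a factor $e^{1/2}<2$ of that ratio. Proposition 4 now applies to $(A',V)$. Since $\ln(M+1)\le\sqrt M$, its additive term is at most $0.34\,\delta$.

*Return to $(A,V)$.* Fix a channel, and let $J$ and $J'$ be its outputs on $A$ and $A'$. The triples $(A,J,V)$ and $(A',J',V)$ are at total variation distance at most $2\gamma$.

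Restricting the predictors to the form $(1-\gamma)g+\gamma c$ raises any value of $C$ by at most $2\gamma$. For such a predictor, the logarithm of its ratio to $c$ lies in $[\ln\gamma,K\ln2]$. Hence each of $C(V\mid A)$ and $C(V\mid J)$ differs from its primed version by at most $2\gamma(1+\ln(2^K/\gamma))$.

Next, $I(A;V\mid J)=H(A\mid J)-H(A\mid J,V)$. Each of these entropies is the least expected logarithmic loss in predicting $A$. Mixing the predictor with the uniform distribution shows in the same way that each differs from its primed version by at most $2\gamma(1+\ln(N/\gamma))$.

If the estimate $\hat\pi$ fails, we still have $C(V\mid J)-C(V\mid A)\le K\ln2$. The total additive term is therefore at most
$$0.34\,\delta+4\gamma\Big(2+\ln\frac{2^KN}{\gamma^2}\Big)+\gamma K\le\delta,$$
where we used $\ln(1/\gamma)\le\gamma^{-1/2}$. □

### Proof of Theorem 2

*Width and time.* Let $W_0\ge1$ be the quantity in Theorem 1 for the parameters $\varepsilon/3$ and $\delta/(8n)$, and put $W=16W_0^2\ln(2k)$. Suppose that the summaries built so far have at most $W$ values. Then $A_t$ has at most $N=(kW)^2$ values, and
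$$W_0\ln N\le2W_0\ln k+2W_0\sqrt W\le W.$$
By induction, all internal summaries have at most $W$ values. The frontier can be sampled by applying the channels to a sample of $P$. The time bound then follows from Theorem 1 and Proposition 2.

*Error.* Fix $G$ of hidden width at most $K$ with $D(P\|G)<\infty$. Let $P_i$ be the distribution of the frontier after $i$ steps. We construct distributions $G_i$ on the same frontier, starting from $G_0=G$, with the following invariant. For every unprocessed node, the matrix of $G_i$ that separates the frontier variables below that node from the others has rank at most $K$. Put $\Phi_i=D(P_i\|G_i)$.

Condition on the first $i$ channels, and let $t$ be the next node. Write $A=A_t$, $V=V_t$ and $J=S_t$. Let $\mathcal G$ be the set of all probability distributions in the linear span of the rows $G_i(a,\cdot)$. By the invariant, $\mathcal G$ is a $K$-class, and it does not depend on the randomness used at $t$. It contains every conditional distribution $G_i(\cdot\mid a)$. The chain rule gives
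$$
C(V\mid A)-H(V\mid A)\le\Phi_i. \tag{12}
$$

After the channel is chosen, let the predictors $g_j\in\mathcal G$ attain $C(V\mid J)$, and define
$$G_{i+1}(j,v)=\Pr(J=j)\,g_j(v).$$
Each $g_j$ is a linear combination of rows of $G_i$. Thus $G_{i+1}$ is obtained from $G_i$ by a linear map that acts only on the coordinate $A$. At any other unprocessed node, the two entries of $A$ lie on the same side of the partition. The matrix at that node is therefore multiplied on one side by another matrix, and its rank does not increase. This proves the invariant.

By construction, $\Phi_{i+1}=C(V\mid J)-H(V\mid J)$. Together with (12), this gives
$$\Phi_{i+1}\le\Phi_i+\big[C(V\mid J)-C(V\mid A)\big]-L_t.$$
The bracket is at most $K\ln2$, so all the $\Phi_i$ are finite. Theorem 1 now yields
$$\mathbb E\,\Phi_{i+1}\le\mathbb E\,\Phi_i-(1-\varepsilon/3)\,\mathbb E\,L_t+\frac{\delta}{8n}.$$
There are fewer than $n$ steps, and the last $\Phi_i$ is nonnegative. Hence
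$$\mathbb E\sum_tL_t\le\frac{D(P\|G)+\delta/8}{1-\varepsilon/3}\le(1+\varepsilon)D(P\|G)+\frac{3\delta}{16}.$$
Proposition 2 adds $\delta/4$. The algorithm does not depend on $G$, so we may take the infimum over $G$. □

### Proof of Corollary 1

(a) A normalized AOMDD can be sampled from the root down. To compute posteriors, associate a vector with each node $t$ of $\mathcal B(\mathcal T)$ and each assignment to $\mathbf X_t$.

- At a leaf, it is the indicator vector of the value.
- If $\mathbf X_t$ is the subtree of $X$, it lists the value of the subdiagram at each meta-node of $X$.
- If $\mathbf X_t$ is a union of subtrees of children of $X$, it lists, for each AND node of $X$, the product of the values of the corresponding subdiagrams.

The vector at an internal node is a bilinear function of the vectors at its children, and the root gives $P(x)$.

For a processed node $t$ and a value $j$, sum these vectors over the assignments to $\mathbf X_t$, weighting each by the probability that it produces $S_t=j$. By bilinearity, these sums can be computed from those at the children and from $\Lambda_t$. One pass through the unprocessed nodes then gives $\Pr(A_t=a,V_t=v)$ exactly. Theorem 2 applies.

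(b) We use two known results. With an NP oracle, a #P function can be approximated within a factor $1\pm\gamma$ in randomized time polynomial in the input, $1/\gamma$ and the logarithm of the inverse failure probability (Stockmeyer, 1983; Jerrum, Valiant, & Vazirani, 1986). With the same oracle, a witness of an NP relation can be drawn exactly uniformly in expected polynomial time (Bellare, Goldreich, & Petrank, 2000).

After clearing denominators, the second result samples $P$. Up to a common factor, $\Pr(A_t=a,V_t=v)$ is a sum of products of integer table entries, and so it is a #P function. Approximate it for each of the $N$ values of $a$, within a factor $1\pm\gamma/8$ and with failure probability $\gamma/(4N)$. Normalizing gives a $\gamma$-estimator, and Theorem 2 applies. □

### Proof of Proposition 5

We may assume that $D(P\|G)<\infty$. For $0\le s<n$, let $\mathcal G_s$ be the set of distributions on $x_{>s}$ in the span of the rows $G(x_{\le s},\cdot)$. This is a $K$-class. Let $c_s$ be its centroid.

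Fix a window $(s,t]$, and write $u=x_{\le s}$ and $w=x_{(s,t]}$. Let $P(w)$ and $c_s(w)$ denote marginals on this window. Proposition 3(a) gives $G(w\mid u)\le2^Kc_s(w)$. Call $(u,w)$ *mild* if $P(w\mid u)\le\beta_0P(w)$. Consider three bad events:

1. $P(w\mid u)<\eta\,G(w\mid u)$;
2. $P(w)<\eta\,c_s(w)$;
3. the window is exceptional and $(u,w)$ is mild.

Each of the first two has probability at most $\eta$, as one sees by summing its defining inequality over $w$.

For the third, let $m(w)$ be the probability of being mild given $w$. The probability that $(u,w)$ is mild and $m(w)<\eta$ is at most $\eta$. Now fix $w$ with $m(w)\ge\eta$. For a random prefix $u'$, the variable
$$\frac{P(w\mid u')}{P(w)}\,\mathbf 1[(u',w)\text{ is mild}]$$
lies in $[0,\beta_0]$ and has mean $m(w)$. Its average over the pool is a lower bound on $\hat P_s(w)/P(w)$.

By the Chernoff bound, this average is at least $\eta/2$, except with probability $e^{-N_0\eta/(8\beta_0)}\le\eta$. When it is, a mild pair satisfies $P(w\mid u)\le\beta_0P(w)\le\beta\hat P_s(w)$ and is not exceptional. The third event thus has probability at most $2\eta$.

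There are at most $n^2$ windows, so some bad event occurs with probability at most $4n^2\eta$. This case contributes at most $4\kappa n^3\eta=\delta/8$ to $\kappa\,\mathbb EF$.

Let $\mathcal E$ be the event that no bad event occurs and $F\ge1$. Put $\Delta=\ln(P(x)/G(x))$. The flags give $F$ disjoint exceptional windows. On $\mathcal E$, each of them satisfies
$$P(w\mid u)>\beta_0P(w)\ge\beta_0\eta\,2^{-K}G(w\mid u).$$
The other positions form at most $F+1\le2F$ windows, each with $P(w\mid u)\ge\eta\,G(w\mid u)$. Multiplying over all these windows shows that, on $\mathcal E$,
$$
\Delta\ge F\ln(\beta_0\eta^32^{-K})=F\,(1+3\kappa/\varepsilon). \tag{13}
$$

Since $\Delta\ge1-e^{-\Delta}$ and $\mathbb E\,e^{-\Delta}\le1$, we have $\mathbb E[\Delta\mathbf 1_{\mathcal E^c}]\ge-\Pr(\mathcal E)$. Consequently,
$$\mathbb E[\Delta\mathbf 1_{\mathcal E}]\le D(P\|G)+\Pr(\mathcal E)\le D(P\|G)+\mathbb E[F\mathbf 1_{\mathcal E}].$$
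With (13), this gives $\kappa\,\mathbb E[F\mathbf 1_{\mathcal E}]\le(\varepsilon/3)D(P\|G)$. Adding the two contributions proves the claim. □

### Proof of Proposition 6

For a prefix $u=x_{\le s}$, let $h(w\mid u)=\Pr(V_s^\circ=w\mid u)$. This is zero if a position of $w$ is flagged in $uw$. Otherwise it is $P(w\mid u)$ times the probability that the next position is flagged, and the last factor is omitted if $w$ reaches position $n$. It can therefore be computed in polynomial time.

If $h(w\mid u)>0$, the window of $w$ contains no flag, and so it is not exceptional. Hence, for all $u$ and $w$,
$$h(w\mid u)\le\beta\hat P_s(w).$$

Draw $m$ independent copies $(u_i,a_i)$ of $(X_{\le s},A_s)$, and put
$$\hat q(a,w)=\frac1m\sum_{i:\,a_i=a}h(w\mid u_i).$$
Given the prefix, $A_s$ and $V_s^\circ$ are independent. Thus $\hat q(a,w)$ has mean $q(a,w)=\Pr(A_s=a,V_s^\circ=w)$, and its variance is at most $\beta\hat P_s(w)q(a,w)/m$.

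The sum of $\hat P_s(w)$ over strings of all lengths is at most $n+1$. If $A_s$ has $N$ values, the Cauchy–Schwarz inequality gives
$$\sum_{a,w}\mathbb E\,|\hat q(a,w)-q(a,w)|\le\sqrt{\beta N(n+1)/m}.$$
On input $w$, the estimator returns $\hat q(\cdot,w)$ normalized, or an arbitrary distribution if this vector is zero. Its $\ell_1$ error, multiplied by $\Pr(V_s^\circ=w)$, is at most $2\sum_a|\hat q(a,w)-q(a,w)|$. So $m\ge4\beta N(n+1)/\gamma^2$ suffices. □

### Proof of Theorem 3

The width is bounded as in Theorem 2. Both $\beta$ and $N_0$ are $(nK/\delta)^{O(K/\varepsilon)}$, so Proposition 6 gives the running time.

For the error, fix $G$ of hidden width at most $K$ with $D(P\|G)<\infty$. Let $\mathcal G_s$ and $c_s$ be as in the proof of Proposition 5. Then $\mathcal G_0=\{G\}$. Conditioning a member of $\mathcal G_{s-1}$ on a value of $X_s$ gives a member of $\mathcal G_s$.

Fix the pool. Let $Z_t$ be the indicator that position $t$ is flagged, and let $U_s=(Z_t,X_t)_{t>s}$. Both $V_s^\circ$ and $X_{>s}$ are functions of $U_s$.

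*A competitor that restarts.* For $g\in\mathcal G_s$, define a distribution $\Psi_s(g)$ on the values of $U_s$ as follows. Draw the flags independently, each with probability $\theta$. Cut the positions after $s$ into segments, starting a new segment at each flagged position. Draw the initial segment, which may be empty, from the marginal of $g$. Independently, draw each segment that starts at a flagged position $t$ from the marginal of $c_{t-1}$.

The map $\Psi_s$ is affine, so $\Psi_s(\mathcal G_s)$ is a $K$-class. Write $C_s$ for the corresponding quantity of Definition 5, and put
$$\Phi_s=C_s(U_s\mid S_s)-H(U_s\mid S_s)\ge0.$$

*The initial value.* Apply Proposition 3(a) to each segment after the first. For flags $z$ with $F$ ones, this gives
$$\Psi_0(G)(z,x)\ge\theta^F(1-\theta)^n\,2^{-KF}\,G(x).$$
Under $P$ the flags are a function of $x$. Hence $\Phi_0\le D(P\|G)+\kappa\,\mathbb E_xF+2n\theta$. Averaging over the pool and using Proposition 5, we get
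$$
\mathbb E\,\Phi_0\le(1+\varepsilon/3)\,D(P\|G)+\delta/4. \tag{14}
$$

*Reading a variable.* Under $\Psi_{s-1}(g)$, the distribution of $U_s$ given $Z_s=z$ and $X_s=x$ is $\Psi_s(g(\cdot\mid x))$ if $z=0$, and $\Psi_s(c_{s-1}(\cdot\mid x))$ if $z=1$. Given $X_s=x$ alone, it is a mixture of these two, so it lies in $\Psi_s(\mathcal G_s)$.

Now $\Phi_{s-1}$ is the expected divergence from the distribution of $(Z_s,X_s,U_s)$ given $S_{s-1}$ to the best member of $\Psi_{s-1}(\mathcal G_{s-1})$. Summing out $Z_s$ cannot increase this divergence. Applying the chain rule to $X_s$, and recalling that $A_s=(S_{s-1},X_s)$, we obtain
$$
C_s(U_s\mid A_s)-H(U_s\mid A_s)\le\Phi_{s-1}. \tag{15}
$$

*Summarizing.* Under $\Psi_s(g)$, the truncated future is the initial segment. The distribution of $U_s$ given that segment does not depend on $g$. The marginals of $V_s^\circ$ under the distributions $\Psi_s(g)$ form a $K$-class, whose quantity from Definition 5 we denote by $C_s^\circ$. It follows that
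$$
C_s(U_s\mid S_s)-C_s(U_s\mid A_s)=C_s^\circ(V_s^\circ\mid S_s)-C_s^\circ(V_s^\circ\mid A_s).
$$
All four terms are finite, by induction using (15) and Proposition 3(a).

Put $L_s^+=I(A_s;U_s\mid S_s)=H(U_s\mid S_s)-H(U_s\mid A_s)$. This is at least $I(A_s;V_s^\circ\mid S_s)$, and it is also at least $L_s=I(A_s;X_{>s}\mid S_s)$. Apply Theorem 1, conditionally on the pool and the earlier channels. Together with (15), it gives
$$\mathbb E\,\Phi_s\le\mathbb E\,\Phi_{s-1}-(1-\varepsilon/3)\,\mathbb E\,L_s^++\frac{\delta}{8n}.$$
Sum over $s=1,\dots,n-1$ and use (14):
$$
\mathbb E\sum_sL_s\le\frac{(1+\varepsilon/3)D(P\|G)+3\delta/8}{1-\varepsilon/3}\le(1+\varepsilon)D(P\|G)+\frac{9\delta}{16}.
$$
Proposition 2 adds $\delta/4$, and on the linear tree its output is an AOMDD along the ordering. Taking the infimum over $G$ completes the proof. □

### Proof of Theorem 4

Fix $b\ge2$. A *block* consists of $bd$ uniform bits $B_{i,p}$, where $i\le d$ and $p\le b$, followed by a uniform selector $T\in\{1,\dots,d\}$ and a bit $Y$. Given the rest of the block, $Y=1$ with probability $\phi_T$, where
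$$\phi_i=\sum_{p=1}^b2^{-p}B_{i,p}.$$
Let $P$ consist of $d4^b$ independent blocks, so that $n=d4^b(bd+2)$.

To generate a block, choose $T$ in advance. Also choose a position $p$ with probability $2^{-p}$, or no position with probability $2^{-b}$. Let $Y=B_{T,p}$, or $Y=0$ if no position was chosen. At any point of the ordering, the past is independent of the future given $T$ and a status with three values: the chosen bit was $0$, it was $1$, or no chosen bit has been read. So $3d$ hidden values suffice.

Suppose that $Q$ has at most $2^{(b-1)d-1}$ meta-nodes, counting the terminals. Consider one block, and condition on the earlier blocks. The meta-node reached just before $T$ determines a vector $q\in[0,1]^d$, where $q_i$ is the probability under $Q$ that $Y=1$ given $T=i$ and the past.

The vector $\phi$ is uniform on a grid of $2^{bd}$ points with spacing $2^{-b}$. For a fixed $q$, at most $2^d$ of these points satisfy $|\phi_i-q_i|<2^{-b}$ for all $i$. With probability at least $1/2$, therefore, $\phi$ differs from the vector $q$ of its meta-node by at least $2^{-b}$ in some coordinate.

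That coordinate is selected with probability $1/d$. By Pinsker's inequality, the variable $Y$ of this block contributes at least
$$\frac12\cdot\frac1d\cdot2\cdot4^{-b}=\frac1{d4^b}$$
to the chain rule for $D(P\|Q)$. Summing over the blocks gives $D(P\|Q)\ge1$. For fixed $d$, we have $2^{(b-1)d-1}=n^{d/2-o(1)}=n^{K/6-o(1)}$. □
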